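\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ind}[1]{\pmb{1}_{#1}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{apptheorem}{Theorem}[section]

\title{Limits of Problem-Driven Scenario Reduction for All-Pairs Robust Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust optimization, reducing an uncertainty set is most useful if the result can be reused for many instances, such as all pairs of nodes in a network. For one pair, a single artificial scenario can reproduce an optimal robust path. We determine how many are needed for all pairs. We allow arbitrary nonnegative scenarios and require only that each optimal path of the reduced problem is optimal for the original problem. In networks with $n$ arcs, the worst-case number of scenarios is $\Theta(n)$ in the acyclic case and, up to polylogarithmic factors, $n^2$ in the undirected case and $n^3$ in the directed case. In particular, far more scenarios than pairs can be necessary. The lower bounds hold for every reduction method. The upper bounds use the optimal paths as input and do not retain objective values, which can take exponentially many nonnegative scenarios. We also show that for every $\epsilon>0$ there is $\delta>0$ such that acyclic networks can require $n^{1-\epsilon}$ scenarios even for an approximation ratio of $n^\delta$.
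\end{abstract}

\noindent\textsf{\textbf{Keywords:}} Robust optimization; scenario reduction; shortest paths; lower bounds

\section{Introduction}

We consider route planning when arc costs are uncertain and described by a finite list of scenarios. A robust shortest path minimizes the largest cost over this list. Such problems become more difficult as the list grows (see, e.g., \cite{ABV09}), which makes it attractive to replace the list by a shorter one. As the same network is queried for many origins and destinations, one would like to do this only once.

Several methods construct small scenario sets with a guarantee. Averaging all $N$ scenarios loses a factor of at most $N$ \cite{ABV09}, and averaging within groups loses at most the largest group size \cite{CG18}. The guarantee can be optimized over a single representative scenario \cite{GH19}, over several representatives \cite{GK23}, or over budgeted uncertainty sets \cite{FGZ26}. For stochastic optimization, worst-case limits of scenario reduction are studied in \cite{RSKW22}.

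The closest work to ours is by Fairbrother, Goerigk and Khosravi \cite{FGK24}. They take the feasible solutions into account, and they aim at one reduced set for a whole family of instances, with the $s$-$t$-pairs of a network as their motivating example. They distinguish two goals. A \emph{sufficient} set retains the objective value of every solution, while an \emph{optimality-sufficient} set retains only the optimal solutions and their value. They observe that for a single instance with a unique optimum, one artificial scenario is optimality-sufficient. As this scenario is built from the optimum, they turn to sufficient sets, for which they develop four criteria and approximate versions of these. This leaves open what the weaker goal can achieve for a family of instances. The answer limits every possible improvement of their criteria.

The case of a single cost vector has been studied from a graph-theoretic perspective. Bodwin \cite{Bod19} characterizes the systems of paths that are unique shortest paths for some arc costs, and Cizma and Linial \cite{CL22,CL26} study which path systems can be induced or approximated by a metric. Robust shortest paths need not form such a system, as their subpaths need not be optimal. We are not aware of earlier bounds on the number of cost vectors whose maximum induces a given path system. A contrast between acyclic and general networks also appears in \cite{BBW24}, for the range of the entries of one cost vector.

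In this paper, we determine the worst-case number of nonnegative scenarios that yield an optimal robust path for every pair of nodes, up to polylogarithmic factors. For networks with $n$ arcs and $\nu\le 2n$ nodes, we obtain the following bounds.
\begin{center}
\begin{tabular}{l|c|c}
network & necessary in the worst case & always enough\\ \hline
directed acyclic & $\Omega(n)$ & $2\nu$\\
undirected & $\Omega(n^2/\log^2 n)$ & $n(n+1)/2$\\
directed & $\Omega(n^3/\log^6 n)$ & $2\nu^3$
\end{tabular}
\end{center}
The last row shows that the single scenarios of the individual pairs cannot simply be combined. There are fewer than $\nu^2$ pairs, but almost $\nu^3$ scenarios can be necessary, because a scenario that rules out a bad path of one pair also makes the good paths of other pairs more expensive.

The lower bounds need no complexity assumption, and they apply even to methods that know all optimal paths. The upper bounds show that their exponents are best possible. Like the one-scenario example of \cite{FGK24}, they start from the optimal paths and thus do not speed up finding them. They keep one optimal path per pair and change its objective value. In contrast, the criteria of \cite{FGK24} can require exponentially many scenarios. For acyclic networks, we further show that the worst-case bound remains almost linear if approximate paths are accepted.

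Section~\ref{sec:red} treats exact reduction, and Section~\ref{sec:app} treats approximation. Section~\ref{sec:concl} lists open questions. Appendix~\ref{sec:other} shows that no polynomial bound holds for arbitrary families of feasible sets.

\section{Scenario Reduction}\label{sec:red}

\subsection{Setting}

Let $G=(V,A)$ be a network with $\nu$ nodes and $n$ arcs (edges, if $G$ is undirected), without isolated nodes. Paths are simple and are identified with their arc sets. We write $[n]=\{1,\ldots,n\}$, $\pmb{c}(S)=\sum_{e\in S}c_e$, and $\ind{S}$ for the indicator vector of $S\subseteq A$.

A \emph{demand} is a pair $(s,t)$ of distinct nodes joined by an $s$-$t$-path. In undirected networks, demands are unordered. Given a finite uncertainty set $\cU\subseteq\rn_+$, the robust problem of a demand is
\begin{equation}
\opt_{\cU}(s,t)=\min\{F_{\cU}(P): P\text{ is an $s$-$t$-path}\},\quad\text{where } F_{\cU}(P)=\max_{\pmb{c}\in\cU}\pmb{c}(P). \tag{RO}
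\end{equation}
We consider a set $D=\{(s_1,t_1),\ldots,(s_m,t_m)\}$ of demands. In directed networks, $\sigma$ denotes the number of distinct origins $s_j$.

\subsection{Problem Definition and Main Result}

\begin{definition}
A finite set $\cU'\subseteq\rn$ is \emph{$\beta$-preserving} for $D$ if, for each $(s,t)\in D$, every $s$-$t$-path $P$ that minimizes $F_{\cU'}$ satisfies $F_{\cU}(P)\le\beta\opt_{\cU}(s,t)$. It is \emph{preserving} if it is $1$-preserving, and \emph{nonnegative} if $\cU'\subseteq\rn_+$.
\end{definition}

Nonnegativity means that the reduced problem is again of the form (RO). A set that is sufficient or optimality-sufficient for each demand is preserving. A set that is preserving for all demands is preserving for any subset of them, so we may choose $D$ freely when proving lower bounds.

\begin{theorem}\label{th:main}
Consider the size of a smallest nonnegative set that is preserving for all demands. Its maximum over all networks with at most $n$ arcs and all finite nonnegative uncertainty sets is
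\begin{itemize}
\item $\Theta(n)$ for directed acyclic networks,
\item $\Omega(n^2/\log^2n)$ and $O(n^2)$ for undirected networks,
\item $\Omega(n^3/\log^6n)$ and $O(n^3)$ for directed networks.
\end{itemize}
\end{theorem}

We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Before that, we explain why objective values are left out of the definition. The following example is similar in spirit to known limits on sketching a maximum of additive functions \cite{BDF12}.

\begin{proposition}\label{prop:values}
For all integers $\beta,L\ge1$ there are an acyclic network with $n\le16\beta L$ arcs and a set $\cU\subseteq\{0,1\}^n$ with the following property. If $\cU'\subseteq\rn_+$ satisfies $\opt_{\cU}/\beta\le\opt_{\cU'}\le\opt_{\cU}$ for all demands, then $|\cU'|\ge\exp(L/(2\beta))$.
\end{proposition}
\begin{proof}
Take hubs $h_0,\ldots,h_L$ and $L$ disjoint directed paths, called blocks. Each block has $4\beta$ toll arcs, with one further arc between consecutive toll arcs. For every toll arc of block $i$, add a hub arc from $h_{i-1}$ to its tail and a hub arc from its head to $h_i$. A transversal consists of one toll arc per block. Let $\cU$ consist of the indicator vectors of all transversals.

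Each toll arc and each block is the only path between its endpoints and has robust cost $1$. Hence each toll arc has positive cost in some scenario of $\cU'$, and each block costs at most $1$ in every scenario of $\cU'$. The endpoints of a hub arc have optimal value $0$, and all other paths between them contain a toll arc. Thus hub arcs have cost $0$ throughout $\cU'$. As $\opt_{\cU}(h_0,h_L)=L$, each transversal $T$ satisfies $\pmb{c}(T)\ge L/\beta$ for some $\pmb{c}\in\cU'$.

Fix $\pmb{c}\in\cU'$ and choose $T$ uniformly at random. Using $\exp(x)\le1+2x$ on $[0,1]$, we find
\[ \mathbb{E}\exp(\pmb{c}(T))\le\Big(1+\frac{1}{2\beta}\Big)^L\le\exp\Big(\frac{L}{2\beta}\Big). \]
By Markov's inequality, $\pmb{c}(T)\ge L/\beta$ has probability at most $\exp(-L/(2\beta))$, which gives the claim.
\end{proof}

Sets of the types (i)--(iv) or (i')--(iv') of \cite{FGK24}, taken with respect to all paths of the network, are nonnegative and satisfy $F_{\cU}/\beta\le F_{\cU'}\le F_{\cU}$, with $\beta=1$ for the exact types. For every constant $\beta$, they therefore have exponential size in this example.

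\subsection{Finding Small Preserving Sets}\label{sec:upper}

For each demand $j$, let $P_j$ be an optimal path with as few arcs as possible. Number the demands so that the pairs $(F_{\cU}(P_j),|P_j|)$ are lexicographically nondecreasing. Each construction below makes $P_j$ the unique minimizer for demand $j$. The first one uses the classical technique of node potentials \cite{Joh77}.

\begin{theorem}\label{th:dagupper}
Every directed network has a preserving set $\cU'\subseteq\rn$ with $|\cU'|\le2\sigma$. If the network is acyclic, then $\cU'$ can be chosen nonnegative.
\end{theorem}
\begin{proof}
Let $\pmb{g}$ assign distinct powers of two to the arcs, so that distinct paths have distinct integer weights, and set $M=3\pmb{g}(A)$. For each origin $s$ and each sign $\eta\in\{-1,1\}$, define a potential $\pi$ by $\pi(s)=-M$, by $\pi(t_j)=-\eta\,\pmb{g}(P_j)$ if $s_j=s$, and by $\pi=0$ elsewhere. Let
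\[ c^{s,\eta}_e=\eta g_e+\pi(v)-\pi(u)\qquad\text{for each arc } e=(u,v). \]
A path that does not start in $s$ costs at most $M$ in this scenario. If $s_j=s$, then an $s_j$-$t_j$-path $P$ costs $M+\eta(\pmb{g}(P)-\pmb{g}(P_j))$. The maximum over all $2\sigma$ scenarios is therefore $M+|\pmb{g}(P)-\pmb{g}(P_j)|$, which is minimized only by $P_j$.

If the network is acyclic, let $\rho$ be a topological numbering. Add $\Lambda(\rho(v)-\rho(u))$ to the cost of each arc $(u,v)$ in all scenarios. This changes the objective of each demand by a constant, and all costs are nonnegative for large $\Lambda$.
\end{proof}

In particular, two scenarios serve all destinations of one origin in an acyclic network. With cycles, negative costs cannot be removed in this way. We instead use the order of the demands.

\begin{lemma}\label{lem:order}
If an $s_j$-$t_j$-path $P$ is contained in $P_l$ with $l\le j$, then $l=j$ and $P=P_j$.
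\end{lemma}
\begin{proof}
We have $F_{\cU}(P)\le F_{\cU}(P_l)\le F_{\cU}(P_j)\le F_{\cU}(P)$, so all these values are equal. It follows that $|P|\le|P_l|\le|P_j|\le|P|$. Hence $P=P_l$, and the two demands coincide.
\end{proof}

We call $\pmb{a}\in\rn_+$ an \emph{anchor} if $\pmb{a}(P)\le1$ for all paths $P$.

\begin{lemma}\label{lem:anchor}
Let $\mathcal{A}$ be a finite nonempty set of anchors. Suppose that for each $j$ and each $s_j$-$t_j$-path $P\ne P_j$, there are $\pmb{a}\in\mathcal{A}$ with $\pmb{a}(P)=1$ and $e\in P$ such that no $l\le j$ satisfies both $\pmb{a}(P_l)=1$ and $e\in P_l$. Then there is a nonnegative preserving set of size at most $|\mathcal{A}|$.
\end{lemma}
\begin{proof}
Let $r(\pmb{a},e)$ be the least $l$ with $\pmb{a}(P_l)=1$ and $e\in P_l$, or $m+1$ if there is none. For each anchor, define a scenario by
\[ c^{\pmb{a}}_e=a_e+\delta(n+1)^{r(\pmb{a},e)}. \]
Here $\delta>0$ is so small that $\pmb{c}^{\pmb{a}}(P_j)\le1$ whenever $\pmb{a}(P_j)<1$. If $\pmb{a}(P_j)=1$, then $r(\pmb{a},e)\le j$ for all $e\in P_j$. Thus $P_j$ costs at most $1+\delta n(n+1)^j$ in every scenario. By assumption, any other $s_j$-$t_j$-path costs at least $1+\delta(n+1)^{j+1}$ in some scenario.
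\end{proof}

\begin{theorem}\label{th:undupper}
Every undirected network has a nonnegative preserving set of size at most $n(n+1)/2$.
\end{theorem}
\begin{proof}
Use the anchors $(\ind{\{f\}}+\ind{\{f'\}})/2$ for all edges $f,f'$, where $f=f'$ is allowed. Given an $s_j$-$t_j$-path $P\neq P_j$, take the anchor of its first and last edge, and any $e\in P\setminus P_j$. A path $P_l$ that contains these two edges visits $s_j$ and $t_j$, and hence contains an $s_j$-$t_j$-path. If $l\le j$, then $l=j$ by Lemma~\ref{lem:order}, and so $e\notin P_l$. Now apply Lemma~\ref{lem:anchor}.
\end{proof}

This argument fails in directed networks, where $P_l$ may visit $t_j$ before $s_j$.

\begin{theorem}\label{th:dirupper}
Every directed network has a nonnegative preserving set of size at most $2\sigma m\le2\nu^3$.
\end{theorem}
\begin{proof}
Fix an origin $s$. For a nonempty path $Q$ starting in $s$, let $C(Q)=\{l\in[m]:Q\subseteq P_l\}$. If one of two such paths is a prefix of the other, their sets are nested. Otherwise, the paths leave some node along different arcs, and their sets are disjoint. The nonempty sets $C(Q)$ thus form a laminar family with at most $2m-1$ members. For each member, take the shortest path $Q'$ that defines it, and use the anchor $\ind{Q'}/|Q'|$. Note that $Q'$ is a prefix of every $Q$ with $C(Q)=C(Q')$. As one more anchor, use the indicator vector of the arcs leaving $s$.

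Let $P\ne P_j$ be an $s_j$-$t_j$-path with $s_j=s$. By Lemma~\ref{lem:order}, $C(P)$ is disjoint from $[j]$. Let $e$ be the last arc of the shortest nonempty prefix of $P$ with this property. If $e$ is the first arc of $P$, then no $P_l$ with $l\le j$ contains it, and we use the additional anchor. Otherwise, let $Q$ be the part of $P$ before $e$, and use the anchor of $C(Q)$. Its path $Q'$ lies in $P$. Any $P_l$ that contains $Q'$ and $e$ also contains $Q\cup\{e\}$, so $l>j$. Hence Lemma~\ref{lem:anchor} applies.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We first note that robust shortest paths can be prescribed almost freely.

\begin{lemma}\label{lem:realize}
For each demand $j$ in $D$, let $P_j$ be any $s_j$-$t_j$-path. Suppose that no $P_j$ contains a path of another demand in $D$. Then there is a finite set $\cU\subseteq\rn_+$ for which each $P_j$ is the unique optimal path of its demand.
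\end{lemma}
\begin{proof}
Let $\cU$ consist of $\pmb{0}$ and the vectors $\ind{P}/|P|$, where $P$ ranges over the paths of demands in $D$ other than $P_1,\ldots,P_m$. Each such $P$ has $F_{\cU}(P)\ge1$. None is contained in a path $P_j$, so $F_{\cU}(P_j)<1$.
\end{proof}

By Section~\ref{sec:upper}, this set $\cU$ can be replaced by one of polynomial size. Any preserving set $\cU'$ must satisfy $F_{\cU'}(P)>F_{\cU'}(P_j)$ for all $s_j$-$t_j$-paths $P\ne P_j$. To exclude sets with at most $K$ scenarios, it suffices to consider lists $\pmb{c}^1,\ldots,\pmb{c}^K$ with repetitions allowed. We use three known facts.

\begin{itemize}
\item[(F1)] Any $M$ linear forms on $\mathbb{R}^q$ attain at most $(2M+1)^q$ sign vectors in $\{-,0,+\}^M$. This follows from the usual recursion $f(M,q)\le f(M-1,q)+2f(M-1,q-1)$ for the faces of a hyperplane arrangement.
\item[(F2)] Let $Y$ be a function of at most $r$ independent random variables, such that changing one variable changes $Y$ by at most $b$. For $x>0$, each of the events $Y\ge\mathbb{E}Y+x$ and $Y\le\mathbb{E}Y-x$ has probability at most $\exp(-2x^2/(rb^2))$ \cite{McD89}.
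\item[(F3)] A CNF formula on $r$ variables with at most $h$ literals per clause has at most $2^{r-r/h}$ isolated satisfying assignments \cite{PPZ99}. A satisfying assignment is isolated if flipping any single variable makes the formula false.
\end{itemize}

\subsubsection{Acyclic Networks}

\begin{theorem}\label{th:daglower}
For each $w\ge3$ there are an acyclic network with $n=4w$ arcs, a set of demands, and an uncertainty set such that every preserving set $\cU'\subseteq\rn$ has at least $w/28$ scenarios.
\end{theorem}
\begin{proof}
Take five layers with $w,1,w,1,w$ nodes, and all arcs from each layer to the next. The $w^2$ demands join the first layer to the last. By Lemma~\ref{lem:realize}, each of the $w^{w^2}$ ways to choose one path per demand gives the unique optima of some uncertainty set.

The minimizers under $K$ scenarios are determined by the signs of $\pmb{c}^k(P)-\pmb{c}^{k'}(P')$, where $P$ and $P'$ belong to the same demand. These are at most $K^2w^4$ linear forms in $4wK$ variables. If $K\le w$ scenarios suffice for every choice, then (F1) gives $w^{w^2}\le(2w^6+1)^{4wK}\le w^{28wK}$.
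\end{proof}

This kind of counting cannot give a cubic bound, as a scenario has $n$ real parameters and all optimal paths together have only $O(n^3)$ bits. The next two proofs add a second idea. We make the optimal paths long and their competitors shorter. A nonnegative scenario that spreads its cost over many arcs then mainly penalizes the optimal paths. In effect, it can only use its $O(\log n)$ most expensive arcs against the competitors.

Both constructions use \emph{switches}. A switch has two entry nodes, two exit nodes, and the four arcs from entries to exits. Its two \emph{settings} are the straight matching (setting $0$) and the crossed matching (setting $1$).

\subsubsection{Undirected Networks}

\begin{theorem}\label{th:undlower}
For all sufficiently large $w$ there are an undirected network with $21w+2$ edges, a set of $w^2$ demands, and an uncertainty set such that every nonnegative preserving set has $\Omega(w^2/\log^2w)$ scenarios.
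\end{theorem}
\begin{proof}
Let $h=\lceil C\log w\rceil$ for a large constant $C$, and let $K=\lfloor\gamma w^2/\log^2w\rfloor$ for a constant $\gamma>0$ that is small in terms of $C$.

\emph{The network.} There are three lanes $\lambda\in\{0,1,2\}$, each a path $p_{0,\lambda},\ldots,p_{w,\lambda}$. For each $i\in[w]$ there is a switch on four new nodes. Both its entries are adjacent to the three nodes $p_{i-1,\lambda}$, and both its exits are adjacent to the three nodes $p_{i,\lambda}$. We add the return edges $p_{w,0}p_{0,2}$ and $p_{w,2}p_{0,1}$. Finally, we attach $w$ origins as leaves to $p_{0,0}$ and $w$ destinations as leaves to $p_{w,1}$. The demands are the $m=w^2$ origin-destination pairs.

\emph{Dividing the switches.} Independently for each demand $j$ and switch $i$, put $i$ into a set $R_j$ with probability $1/10$. Otherwise, put one of the four edges of the switch, chosen uniformly, into a set $B_j$. Let $S_j$ consist of all edges of the switches in $R_j$. We claim that with positive probability, $|R_j|\ge w/20$ for all $j$, and
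\begin{equation}\label{eq:ballast}
\sum_{j\in J}\big(|H\cap S_j|-|H\cap B_j|\big)\le0
\end{equation}
for every set $J$ of $h$ demands and every set $H$ of at least $h$ switch edges.

The first condition fails with probability $o(1)$ by (F2). For the second, it suffices by averaging to consider $|H|=h$. The sum has mean $h^2(1/10-9/40)=-h^2/8$. It depends on at most $h^2$ independent choices, each of which changes it by at most $5$. By (F2), it is positive with probability at most $\exp(-h^2/800)$. There are at most $(4w^3)^h$ choices of $H$ and $J$, so the claim holds for large $C$. Fix sets with these properties.

\emph{The paths.} For $z\in\{0,1\}^{R_j}$, let $Z_j(z)$ be the following edge set. Start with lanes $0$ and $1$ and the two leaf edges of demand $j$. For each $i\in R_j$, replace the two lane edges in position $i$ by a passage through switch $i$ in setting $z_i$, where lane $\lambda\in\{0,1\}$ is joined to entry $\lambda$ and exit $\lambda$. The set $E_j$ of non-switch edges in $Z_j(z)$ does not depend on $z$.

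The set $Z_j(z)$ consists of two disjoint paths. If $z$ has odd weight, one of them is an $s_j$-$t_j$-path, which we call $Q_j(z)$. If $z$ has even weight, they lead from $s_j$ to $p_{w,0}$ and from $p_{0,1}$ to $t_j$. We join them using the return edges and lane $2$. For each $i\notin R_j$, we replace the edge of lane $2$ in position $i$ by a passage through the edge of $B_j$ in switch $i$. This gives a simple $s_j$-$t_j$-path $P_j(z)\supseteq Z_j(z)\cup B_j$.

Choose vectors $z^j$ of even weight independently and uniformly. As all terminals are leaves, Lemma~\ref{lem:realize} gives an uncertainty set with unique optima $P_j(z^j)$.

\emph{Simplifying the scenarios.} Consider any $\pmb{c}^1,\ldots,\pmb{c}^K\in\rn_+$. Let $\tau_k$ be the $h$-th largest cost of a switch edge in $\pmb{c}^k$. Write $\pmb{c}^k=\pmb{u}^k+\pmb{v}^k$, where $u^k_e=\max\{c^k_e-\tau_k,0\}$ on switch edges and $u^k_e=0$ elsewhere. Both vectors are nonnegative, and $\pmb{u}^k$ has at most $h$ nonzero entries.

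On the switch edges, $\pmb{v}^k$ is the integral over $x\in(0,\tau_k]$ of the indicator vectors of the sets $\{e:c^k_e\ge x\}$, each of which has at least $h$ elements. By~\eqref{eq:ballast}, fewer than $h$ demands satisfy $\pmb{v}^k(S_j)>\pmb{v}^k(B_j)$. Call $j$ \emph{regular} if $\pmb{v}^k(S_j)\le\pmb{v}^k(B_j)$ for all $k$. At least $m-Kh\ge m/2$ demands are regular. Define
\[ \phi_{jk}(z)=\pmb{v}^k(E_j\cup S_j)+\pmb{u}^k(Z_j(z)),\qquad\Phi_j(z)=\max_{k\in[K]}\phi_{jk}(z). \]
For odd $z$ we have $\pmb{c}^k(Q_j(z))\le\phi_{jk}(z)$. For even $z$ and regular $j$ we have
\[ \pmb{c}^k(P_j(z))\ge\pmb{v}^k(E_j)+\pmb{v}^k(B_j)+\pmb{u}^k(Z_j(z))\ge\phi_{jk}(z). \]
Let $L_j$ be the set of strict local minima of $\Phi_j$ with respect to flipping one coordinate. If the $K$ scenarios are preserving, then these inequalities show that $z^j\in L_j$ for every regular $j$.

\emph{Counting.} Each $\phi_{jk}$ depends on at most $h$ coordinates. Hence $\Phi_j$ takes at most $K2^h$ values, and each of its sublevel sets is described by a CNF formula with at most $h$ literals per clause. A point $z\in L_j$ is isolated in the sublevel set of the value $\Phi_j(z)$. By (F3), the fraction of even vectors that lie in $L_j$ is at most
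\[ 2K\,2^h\,2^{-w/(20h)}\le2^{-w/(40h)}. \]

There are at most $(4w)^{hK}$ ways to choose $h$-element sets of switch edges containing the supports of $\pmb{u}^1,\ldots,\pmb{u}^K$. Given these, the tuple $(L_1,\ldots,L_m)$ is determined by the signs of $\phi_{jk}(z)-\phi_{jk'}(z')$. These are at most $mK^24^h$ distinct linear forms in the at most $2nK$ entries of the vectors $\pmb{u}^k,\pmb{v}^k$. By (F1), all choices of $K$ scenarios together give only $2^{O(Kw\log w)}$ tuples, and this collection of tuples does not depend on $z^1,\ldots,z^m$. The probability that one of them satisfies $z^j\in L_j$ for at least half of the demands is at most
\[ 2^{O(Kw\log w)}\cdot2^m\cdot2^{-mw/(80h)}. \]
For small $\gamma$ and large $w$, this is less than $1$. Hence some choice of $z^1,\ldots,z^m$ admits no nonnegative preserving set with $K$ scenarios.
\end{proof}

\subsubsection{Directed Networks}

We now exploit that a directed path can visit the destination of another demand before its origin. The network has two halves, and the optimal paths for each half pass through all nodes of the other half.

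\begin{theorem}\label{th:dirlower}
For every sufficiently large power of two $w$ there are a directed network with $n=O(w\log w)$ arcs, a set of $m=2w^2$ demands with $\sigma=2w$ origins, and an uncertainty set such that every nonnegative preserving set has $\Omega(w^3/\log^3w)$ scenarios.
\end{theorem}
\begin{proof}
Let $w=2^d$, $\ell=3d+4$ and $I=\{1,d+2,2d+3,3d+4\}$. Let $h=\lceil C\log w\rceil\ge4\ell$ for a large constant $C$, and let $K=\lfloor\gamma w^3/\log^3w\rfloor$ for a constant $\gamma>0$ that is small in terms of $C$.

\emph{The butterfly.} Take layers $0,\ldots,\ell$, each a copy of $\{0,1\}^d$. Stage $i\in[\ell]$ consists of the $2w$ arcs from layer $i-1$ to layer $i$ that either keep the label or flip its bit number $1+(i\bmod d)$. Each stage splits into $w/2$ switches.

A \emph{strand} is a path from layer $0$ to layer $\ell$. Let $\mu$ be the uniform probability measure on the $w2^\ell$ strands. After any $d$ consecutive stages, the position of a random strand is uniform and independent of its course before these stages. Hence its two endpoints are independent and uniform, and so are its four arcs in the stages of $I$.

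A \emph{configuration} is the arc set obtained by choosing a setting for every switch. It consists of $w$ node-disjoint strands. A uniformly random configuration contains each arc with probability $1/2$ and each strand with probability $2^{-\ell}$.

\emph{The network.} Take two copies $G_0,G_1$ of the butterfly. The demands are all pairs of a node in layer $0$ and a node in layer $\ell$ of the same copy. The two copies have $16w$ nodes in the layers $i-1$ and $i$ with $i\in I$; call them ports. Add a Bene\v{s} network \cite{Ben65} with $16w$ inputs and $16w$ outputs. It has $O(w\log w)$ arcs and routes any matching of inputs to outputs along node-disjoint paths. Each port gets an arc to its own input and an arc from its own output.

\emph{The paths.} Split the demands of each copy into four groups of size $w^2/4$, indexed by $I$. For each demand $j$, choose an independent uniform configuration $Z_j$ of the \emph{other} copy. If $j$ is in a group with index $i$, delete the arcs of stage $i$ from $Z_j$. This leaves $w$ front pieces from layer $0$ to layer $i-1$, and $w$ rear pieces from layer $i$ to layer $\ell$. Pieces may be single nodes.

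The path $P_j$ starts in $s_j$, traverses all rear pieces, then traverses all front pieces, and ends in $t_j$. The connections are routed disjointly through the Bene\v{s} network. In its own copy, $P_j$ visits only $s_j$ and $t_j$. In the other copy, it visits every destination before every origin. So it contains no path of another demand, and Lemma~\ref{lem:realize} gives an uncertainty set with unique optima $P_j$.

\emph{Two properties of the random choice.} Call a set of strands in one copy \emph{basic} if it has the form $\{Q:\pmb{\alpha}(Q\cap H)>\alpha_0\}$ for a set $H$ of $h$ arcs and real coefficients $\pmb{\alpha},\alpha_0$. By (F1), there are at most $2n^h(2^{h+1}+1)^{h+1}=2^{O(h^2)}$ basic sets. With positive probability, the following holds for each of the eight groups. Here $i$ is the index of the group, and arcs and strands belong to the other copy.
\begin{itemize}
\item[(a)] For each set $H$ of $h$ arcs outside stage $i$, fewer than $h$ demands $j$ of the group have $|Z_j\cap H|<\ell$.
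\item[(b)] For each union $\cC$ of $K$ basic sets with $\mu(\cC)\ge1/64$, fewer than $w^2/16$ demands $j$ of the group have fewer than $w/128$ strands of $Z_j$ in $\cC$.
\end{itemize}
For (a), note that $|Z_j\cap H|$ has mean $h/2$ and depends on at most $h$ switches, each of which changes it by at most $2$. By (F2), it is less than $\ell\le h/4$ with probability at most $\exp(-h/32)$. So (a) fails with probability at most $8n^hw^{2h}\exp(-h^2/32)$, which is $o(1)$ for large $C$.

For (b), the number of strands of $Z_j$ in $\cC$ has mean $w\mu(\cC)\ge w/64$. It depends on $w\ell/2$ switches, and changing one switch affects only two strands. By (F2), it is less than $w/128$ with probability at most $\exp(-w/(2^{14}\ell))$. So (b) fails with probability at most
\[ 8\cdot2^{O(Kh^2)}\cdot2^{w^2}\cdot\exp\big(-w^3/(2^{18}\ell)\big), \]
which is $o(1)$ for small $\gamma$. Fix configurations that satisfy (a) and (b), and suppose that $\cU'=\{\pmb{c}^1,\ldots,\pmb{c}^K\}\subseteq\rn_+$ is preserving.

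\emph{A common threshold.} In each group, take the $(w^2/8)$-th smallest of the values $F_{\cU'}(P_j)$. Let $\theta$ be the largest of these eight numbers. By symmetry, assume that it comes from a group of $G_0$. Then at least $w^2/8$ demands of $G_0$ have $F_{\cU'}(P_j)\ge\theta$. All strands of these demands must be strictly more expensive than $P_j$. For the strands of $G_0$, we thus have
\begin{equation}\label{eq:many}
\mu\big(\{Q:F_{\cU'}(Q)>\theta\}\big)\ge1/8.
\end{equation}
Moreover, each group of $G_1$ contains at least $w^2/8$ demands with $F_{\cU'}(P_j)\le\theta$. We call these demands \emph{cheap}.

\emph{Replacing scenarios by basic sets.} For $k\in[K]$ and $i\in I$, let $H_{ki}$ consist of $h$ most expensive arcs under $\pmb{c}^k$ among the arcs of $G_0$ outside stage $i$. Let $\tau_{ki}\ge 0$ be the smallest cost in $H_{ki}$, and define the basic set
\[ \cB_{ki}=\Big\{Q:\sum_{e\in Q\cap H_{ki}}(c^k_e-\tau_{ki})+\ell\tau_{ki}>\theta\Big\}. \]
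Consider a strand $Q$ of $G_0$ with $\pmb{c}^k(Q)>\theta$. Among its four arcs in the stages of $I$, let the one in stage $i$ be cheapest under $\pmb{c}^k$. If this arc costs at most $\tau_{ki}$, then so do all arcs in $Q\setminus H_{ki}$, and hence $Q\in\cB_{ki}$. Otherwise, the other three arcs cost more than $\tau_{ki}$ and lie in $H_{ki}$. For fixed $k$ and $i$, the strands with the latter property have measure at most $(h/(2w))^3$. By~\eqref{eq:many}, the union of all $\cB_{ki}$ has measure at least
\[ \frac18-4K\Big(\frac{h}{2w}\Big)^3\ge\frac1{16} \]
for small $\gamma$. We can therefore fix $i\in I$ such that $\cC=\bigcup_{k\in[K]}\cB_{ki}$ has $\mu(\cC)\ge1/64$.

\emph{Double counting.} Let $J$ be the set of cheap demands in group $i$ of $G_1$. Let $T$ be the number of pairs $(j,Q)$ with $j\in J$, $Q\in\cC$ and $Q\subseteq Z_j$. As $|J|\ge w^2/8$, property (b) gives
\[ T\ge\frac{w^2}{16}\cdot\frac{w}{128}=\frac{w^3}{2^{11}}. \]

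Now fix $k$. As $H_{ki}$ avoids stage $i$, we have $Z_j\cap H_{ki}\subseteq P_j$ for all $j\in J$. If $j\in J$ and $|Z_j\cap H_{ki}|\ge\ell$, then nonnegativity gives
\begin{equation}\label{eq:cheap}
\theta\ge\pmb{c}^k(P_j)\ge\pmb{c}^k(Z_j\cap H_{ki})\ge\sum_{e\in Z_j\cap H_{ki}}(c^k_e-\tau_{ki})+\ell\tau_{ki}.
\end{equation}
All terms of the sum are nonnegative, so $Z_j$ contains no strand of $\cB_{ki}$. By (a), this applies to all but fewer than $h$ demands of $J$. In particular, it applies to at least one, and~\eqref{eq:cheap} shows that $\ell\tau_{ki}\le\theta$. Thus every strand of $\cB_{ki}$ meets $H_{ki}$, and any configuration contains at most $h$ of these strands. Each $k$ therefore accounts for at most $h^2$ pairs, and
\[ T\le Kh^2=O(w^3/\log w). \]
For large $w$, this is a contradiction.
\end{proof}

These instances match the bound $2\sigma m$ of Theorem~\ref{th:dirupper} up to a factor of $O(\log^3w)$. Nonnegativity is essential here, as Theorem~\ref{th:dagupper} gives a preserving set of $4w$ vectors if negative costs are admitted.

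Theorem~\ref{th:main} now follows from Theorems~\ref{th:dagupper}, \ref{th:undupper} and~\ref{th:dirupper}, together with Theorems~\ref{th:daglower} and~\ref{th:undlower} for $w=\Theta(n)$ and Theorem~\ref{th:dirlower} for $w=\Theta(n/\log n)$.

\section{Scenario Approximation}\label{sec:app}

One may hope that far fewer scenarios suffice if approximate paths are acceptable. For acyclic networks, we show that this is false in the worst case. Our examples are layered, that is, all arcs lead from one layer to the next.

\subsection{Networks with Many Almost Disjoint Routes}

We use a variant of Hesse's construction \cite{Hes03}, with directions on a sphere as in Behrend's work \cite{Beh46}. Networks of this kind were combined with a counting argument in \cite{AB17} to show that distances cannot be compressed.

\begin{lemma}\label{lem:routes}
Fix an integer $q\ge4$. For every $t\ge2$ there are a layered network with
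\[ n_0=\Theta\big(t^{q^3+2q^2-2q+1}\big)\text{ arcs}\quad\text{and}\quad m=\Theta\big(n_0\,t^{q^3-3q^2+2q-1}\big)\text{ demands} \]
such that each demand has exactly one path, this path has $qt$ arcs, and the paths of two different demands share fewer than $q$ arcs.
\end{lemma}
\begin{proof}
Let $r=t^q$. The squared Euclidean norm takes at most $qr^2$ values on $[r]^q$, so there is a set $S\subseteq[r]^q$ of $\lceil r^{q-2}/q\rceil$ vectors of equal norm. Take layers $0,\ldots,qt$. A node of a layer consists of $q$ blocks, each an element of $(\mathbb{Z}/tr\mathbb{Z})^q$, so a layer has $W=(tr)^{q^2}$ nodes. An arc from layer $i-1$ to layer $i$ adds a vector of $S$ to block $1+(i\bmod q)$. Thus $n_0=qtW|S|$.

A route is given by a node in layer $0$ and vectors $\pmb{a}_1,\ldots,\pmb{a}_q\in S$. It runs through all layers and always adds $\pmb{a}_b$ to block $b$. Any path with the same endpoints adds to block $b$ a sum of $t$ vectors of $S$ that is congruent to $t\pmb{a}_b$. All coordinates lie in $[tr]$, so the sum equals $t\pmb{a}_b$. As $S$ lies on a sphere, each summand equals $\pmb{a}_b$. Hence a route is the only path between its endpoints, and the routes define $m=W|S|^q$ distinct demands.

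Suppose that two routes share $q$ arcs. From the tail of the first shared arc to the head of the last, each block is changed at least once and at most $t$ times. Comparing the displacements shows that the routes use the same vectors. As they share a node, they coincide.
\end{proof}

\subsection{A Lower Bound for Approximate Paths}

\begin{theorem}\label{th:approx}
For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. There are a layered network with at most $n$ arcs, a set of demands, and at most $n^2$ scenarios with costs in $\{0,1\}$ such that every $n^\delta$-preserving set has at least $n^{1-\epsilon}$ scenarios. This holds even if negative costs are admitted.
\end{theorem}
\begin{proof}
Take the network of Lemma~\ref{lem:routes} and set $\ell=qt$. Replace each arc by two internally disjoint paths of two arcs, called branch $0$ and branch $1$. The new network has $4n_0$ arcs, and the paths of each demand correspond to the words in $\{0,1\}^\ell$.

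Choose a word $z^j$ for each demand $j$. Define one scenario per demand. Scenario $j$ has cost $1$ on the first arc of branch $1-z^j_i$ in step $i$ of route $j$, for each $i\in[\ell]$, and cost $0$ elsewhere. The path $z^j$ costs $0$ in scenario $j$ and less than $q$ in all other scenarios. The cost of any path of demand $j$ in scenario $j$ is its Hamming distance from $z^j$. Hence, under a $(t/10)$-preserving set, every minimizer of demand $j$ has distance at most $\ell/10$ from $z^j$.

Suppose that $K\le m$ scenarios suffice for each of the $2^{m\ell}$ choices of words. The minimizers of all demands are determined by the signs of at most $mK^24^\ell$ linear forms in $4n_0K$ variables. As $\log m=O(\log t)$, we have $2mK^24^\ell+1\le2^{3\ell}$ for large $t$. By (F1), there are at most $2^{12\ell n_0K}$ sign vectors. A Hamming ball of radius $\ell/10$ has at most $2^{\ell/2}$ elements, so each sign vector serves at most $2^{m\ell/2}$ choices of words. It follows that $K\ge m/(24n_0)$.

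Given $n$, take the largest $t$ with $4n_0\le n$. Then $n=\Theta(t^{q^3+2q^2-2q+1})$ and $m\le n_0^2\le n^2$, and some choice of words requires $\Omega(t^{q^3-3q^2+2q-1})$ scenarios. Choose $q$ so large that the ratio of the second exponent to the first exceeds $1-\epsilon$, and set $\delta=1/(2q^3)$. For large $n$ we have $n^\delta\le t/10$, and the claim follows.
\end{proof}

For every constant $\beta\ge1$, the worst-case size of a smallest nonnegative $\beta$-preserving set in acyclic networks is therefore $n^{1-o(1)}$, by Theorems~\ref{th:dagupper} and~\ref{th:approx}. By Proposition~\ref{prop:values}, certifying the same guarantee through one of the criteria of \cite{FGK24} can take $2^{\Omega(n)}$ scenarios.

\section{Conclusions}\label{sec:concl}

We asked how small a reduced uncertainty set can be if it has to serve all pairs of nodes in a network. With nonnegative scenarios, retaining optimal values can take exponential size. Retaining one optimal path per pair takes only polynomial size, and the worst-case exponent is exactly one, two, or three, depending on whether the network is acyclic, undirected, or directed. No refinement of problem-driven reduction can go below these exponents.

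Three questions remain open. The first is to remove the logarithmic gaps in Theorem~\ref{th:main}. The second is whether the quadratic and cubic lower bounds persist for some constant approximation ratio larger than one; we have proved them only for exact reduction. The third is how small a preserving set can be constructed without first solving the robust problems.

\appendix

\section{Extension to Arbitrary Families of Feasible Sets}\label{sec:other}

Let $X_1,\ldots,X_m$ be nonempty families of subsets of $[n]$. As before, $\cU'$ is preserving if, for each $j$, every minimizer of $F_{\cU'}$ over $X_j$ minimizes $F_{\cU}$ over $X_j$. The lower bound below uses a conflict argument that is standard for the aggregation of inequalities \cite{CH77}.

\begin{apptheorem}
For $2\le m\le n$, there is always a nonnegative preserving set with at most $n^{m-1}$ scenarios, and $\lfloor n/m\rfloor^{m-1}$ nonnegative scenarios can be necessary.
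\end{apptheorem}
\begin{proof}
Choose optimal solutions $P_j\in X_j$, numbered by nondecreasing value. Apply the construction in the proof of Lemma~\ref{lem:anchor} to the at most $n^{m-1}$ vectors $\ind{S}/|S|$ with $1\le|S|\le m-1$. Let $P\in X_j$ be non-optimal. For each $l\le j$ we have $F_{\cU}(P)>F_{\cU}(P_l)$, so there is $e_l\in P\setminus P_l$. Take $e=e_j$ and $S=\{e_1,\ldots,e_{j-1}\}$, or $S=\{e_1\}$ if $j=1$. No $P_l$ with $l\le j$ contains both $S$ and $e$. The estimate in that proof then gives $F_{\cU'}(P)>F_{\cU'}(P_j)$.

For the lower bound, take $m$ disjoint blocks of $w=\lfloor n/m\rfloor$ items. Let $P_j$ be the union of all blocks except block $j$. Let $X_j$ consist of $P_j$ and all $w^m$ transversals of the blocks, and let $\cU$ consist of the indicator vectors of the transversals. Then $P_j$ has value $m-1$ and each transversal has value $m$.

Let $\cU'$ be nonnegative and preserving, and set $\theta=\max_jF_{\cU'}(P_j)$. Each transversal must cost more than $\theta$ in some scenario. If two transversals $T,T'$ differ in two blocks $j$ and $l$, then $\ind{T}+\ind{T'}\le\ind{P_j}+\ind{P_l}$, so no scenario serves both. Transversals that pairwise differ in only one block all vary in the same block. Hence each scenario serves at most $w$ transversals, and $|\cU'|\ge w^{m-1}$.
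\end{proof}

For fixed $m\ge2$, the worst-case size is thus $\Theta(n^{m-1})$, and for $m=\lfloor n/2\rfloor$ it is exponential.

\end{document}
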